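# Weighted Grammars Need Linear Ambiguity to Generate an OOM That Is Not an HMM

Claude

*Autonomous unpublished manuscript*

## Executive Summary

Hidden Markov Models (*HMM*) can be strengthened in two unrelated ways. Observable Operator Models (*OOM*) admit negative parameters, while Weighted Context Free Grammars (*WCFG*) keep the parameters positive and add recursion. Neither extension contains the other. This report asks what the two have in common, and finds that the answer depends on the number of derivation trees a word may have.

I prove that if an *OOM* is generated by a grammar in which words of length $n$ have $o(n)$ trees, then it is an *HMM* with boundedly many hidden paths per word. If the grammar has at most $k$ trees per word, then $k$ paths suffice. The threshold is exact: there is a three-dimensional *OOM* of full support which is not an *HMM*, but has a grammar with at most $n+1$ trees per word. The proof also gives an algorithm that decides whether an *OOM* with algebraic parameters has a grammar below the threshold, and finds a least ambiguous one when it does.

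## Contents

1. Description
2. Theoretical Setting
3. Sublinear WCFGs Constrain the Operators
4. OOMs with a Sublinear WCFG Are HMMs
5. OOMs with a Linearly Ambiguous WCFG Need Not Be HMMs
6. Conclusion and Future Work

## 1 Description

Djolonga (2011) showed that *OOM*s and unambiguous *WCFG*s are incomparable. A version of the probability clock of Jaeger (2000) has no unambiguous grammar, and a geometric distribution on the words $b^ia^i$ has no *OOM*. These examples say little about the overlap of the two models. Every *HMM* is both an *OOM* and a *WCFG*, so it is natural to ask how ambiguous a grammar has to be before it can generate an *OOM* that is not an *HMM*.

I show that linear ambiguity is necessary and sufficient. Below this threshold recursion does not help in generating an *OOM*, and it does not even lower the ambiguity. Both of Djolonga's theorems are instances of this statement.

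The closest earlier results are arithmetic. Bell and Smertnig (2021) proved that a rational series whose non-zero values lie in a finitely generated multiplicative group has an unambiguous automaton. The case of unambiguous grammars follows at once from their theorem, and I do not claim it as new. A recent preprint (arXiv:2612.22120) gives a criterion for the same class, over $\mathbb Q$, in terms of the sequences $f(uv^nw)$. Puch and Smertnig (2024) characterize $k$-ambiguity by the values being sums of at most $k$ group elements, and derive a decision procedure. They assume invertible operators, and their automata may have negative weights.

Here the operators are arbitrary, the resulting automaton is non-negative, and the ambiguity of the grammar is not assumed bounded. The last point has no counterpart for automata, where sublinear ambiguity is already bounded (Weber and Seidl, 1991). The ambiguity of a grammar can diverge logarithmically or far more slowly (Wich, 2005). Counting summands cannot reach the threshold either, because every positive integer below $C^n$ is a sum of $O(n/\log n)$ numbers of the form $2^i3^j$ (Dimitrov et al., 1998).

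Section 2 sets up the framework and proves a pumping lemma for ambiguous grammars. Section 3 derives three conditions on the operators from it, and Section 4 builds an *HMM* from these conditions. Section 5 gives the example at the threshold, and Section 6 concludes.

## 2 Theoretical Setting

Throughout, $\Sigma$ is a finite alphabet. A word function is a map $f:\Sigma^*\to\mathbb R$. It is probabilistic if it is non-negative and sums to one. For $\chi=(\lambda_1,\dots,\lambda_m)\in(\mathbb R^{>0})^m$ and $n\in\mathbb Z^m$ we write $\chi^n=\prod_i\lambda_i^{n_i}$. For distinct $\chi$, the functions $n\mapsto\chi^n$ are linearly independent on $(\mathbb N^+)^m$.

### 2.1 Weighted Grammars

A *WCFG* $G$ is a context free grammar with a positive real weight on each rule. Empty and unit rules are allowed. The weight of a derivation tree is the product of the weights of its rules, and $f_G(w)$ is the total weight of the trees with yield $w$.

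**Definition 2.1 (Ambiguity).** *Let $\mathrm{amb}_G(n)$ be the largest number of trees of a word of length at most $n$. The grammar is $k$-ambiguous if $\mathrm{amb}_G\le k$. It is sublinear if $\liminf_n \mathrm{amb}_G(n)/n=0$.*

*Note.* In a sublinear grammar every word has finitely many trees. If for every large $s$ some word of length $O(s)$ has at least $s$ trees, then the grammar is not sublinear.

We write $\mathsf{WCFG}_k$, $\mathsf{WCFG}_{sub}$ and $\mathsf{WCFG}_{O(n)}$ for the word functions of $k$-ambiguous grammars, of sublinear grammars, and of grammars with $\mathrm{amb}_G(n)=O(n)$.

Given $G$, let $\Gamma\subset\mathbb R^{>0}$ be the group of all products of rational powers of its weights. It has finite rank and is closed under taking positive roots.

### 2.2 Multiplicity Automata and OOMs

A multiplicity automaton (*MA*) with $d$ states consists of a row vector $\iota$, a column vector $\tau$ and a morphism $\mu:\Sigma^*\to\mathbb R^{d\times d}$. It computes $f(w)=\iota\mu(w)\tau$. Matrices act on row vectors, so words are read from left to right.

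Transitions, initial states and final states are given by the non-zero entries. An *MA* is trim if each state lies on an accepting path. It is $k$-ambiguous if each word has at most $k$ accepting paths, and finitely ambiguous if this holds for some $k$.

We use two standard facts (Berstel and Reutenauer, 2011). If $d$ is minimal for $f$, then the vectors $\iota\mu(u)$ span $\mathbb R^d$, and so do the vectors $\mu(u)\tau$. Two *MA*s with $d$ and $d'$ states are equivalent if they agree on all words shorter than $d+d'$.

The class $\mathsf{OOM}$ consists of the probabilistic word functions computed by *MA*s (Thon and Jaeger, 2015). Over finite words, an *HMM* is a probabilistic finite automaton (*PFA*). This is a non-negative *MA* in which the initial weights sum to one, and so do the outgoing and final weights at each state. We write $\mathsf{PFA}$ for their word functions and $\mathsf{PFA}_k$ for the $k$-ambiguous case.

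*Remark.* A trim non-negative *MA* for a probabilistic word function becomes a *PFA* with the same paths when each state is rescaled by the total weight accepted from it. A non-negative *MA* is also a right-linear *WCFG* with one tree for each accepting path. Neither conversion changes the ambiguity.

Two published theorems will be used without proof.

**Theorem 2.1 (Weber and Seidl, 1991).** *A trim automaton fails to be finitely ambiguous if and only if there are states $p\ne q$ and a word that labels paths $p\to p$, $p\to q$ and $q\to q$.*

**Theorem 2.2 (Evertse et al., 2002).** *Let $\Gamma\subset\mathbb C^\times$ be a group of finite rank and let $a_1,\dots,a_s\in\mathbb C^\times$. The equation $a_1y_1+\dots+a_sy_s=1$ has finitely many solutions in $\Gamma^s$ for which no non-empty subsum vanishes.*

### 2.3 Pumping Lemma for Sublinear WCFGs

The next lemma replaces the pumping lemma for unambiguous grammars. Its decomposition of trees is in the spirit of the weighted Parikh theorems for non-expansive grammars (Ganty and Gutiérrez, 2018).

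**Lemma 2.3 (Pumping Lemma).** *Let $G$ be sublinear and $m\ge1$. Fix words $u_0,\dots,u_m$ and non-empty words $v_1,\dots,v_m$, and put*
$$w(n)=u_0v_1^{n_1}u_1\cdots v_m^{n_m}u_m,\qquad n\in(\mathbb N^+)^m.$$
*There are linearly independent $g_1,\dots,g_m\in(\mathbb N^+)^m$, an integer $J\ge0$, constants $c_j>0$ and tuples $\chi_j\in\Gamma^m$ with the following property. Whenever $n=\sum_i k_ig_i$ with all $k_i\in\mathbb N^+$, the word $w(n)$ has exactly $J$ trees, and their weights are $c_1\chi_1^n,\dots,c_J\chi_J^n$.*

*Proof.* (i) Take the automaton made of one path spelling $w(1,\dots,1)$, with a new cycle spelling $v_i$ attached where $v_i$ ends. Its accepting paths correspond bijectively to the vectors $n$.

Let $G'$ be the usual product of $G$ with this automaton (Bar-Hillel et al., 1961). Its non-terminals are triples (state, non-terminal, state), its terminals are transitions, and its rules inherit their weights. Remove the useless non-terminals. The trees of $G'$ correspond bijectively, with equal weights, to the pairs consisting of a vector $n$ and a tree of $w(n)$. Moreover, $n$ is an affine function of the rule counts of the tree.

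(ii) A *pump* at a non-terminal $A$ of $G'$ is a non-trivial partial derivation tree with root $A$ whose only non-terminal leaf is labelled $A$. It is *primitive* if $A$ does not occur strictly between the root and this leaf.

Suppose that $A$ has two primitive pumps. Stack $s$ copies of each in any order, and complete the stack above and below in a fixed way. The resulting trees have $O(s)$ nodes and equal rule counts, so they belong to the same $n$. The order can be recovered from the tree together with the node where the stack ends. Hence at least $\binom{2s}{s}/O(s)$ of these trees are distinct, which contradicts sublinearity. So each non-terminal has at most one primitive pump.

(iii) It follows that every tree with root $A$ and terminal yield is, in a unique way, a number of copies of that pump on top of a tree in which $A$ occurs only at the root. The subtrees below this root belong to the grammar with $A$ deleted, which again has at most one primitive pump per non-terminal.

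By induction on the number of non-terminals, the trees of $G'$ fall into finitely many disjoint families. Each family is parametrized bijectively by $z\in\mathbb N^q$ for some $q$, with rule counts affine in $z$. Within a family we therefore have
$$n=b+z_1p_1+\dots+z_qp_q,\qquad \text{weight}=c\,\theta_1^{z_1}\cdots\theta_q^{z_q},$$
where $b,p_l\in\mathbb N^m$ and $c,\theta_l\in\Gamma$.

If the $p_l$ were linearly dependent, two parameters $z\ne z'$ would give the same $n$. The parameters $iz+(s-i)z'$ for $0\le i\le s$ would then give $s+1$ trees of one word of length $O(s)$. So the $p_l$ are independent.

(iv) If $q<m$, the vectors $n$ of the family lie in an affine hyperplane. If $q=m$, they form the intersection of $m$ affine half-spaces with a coset of a finite-index sublattice of $\mathbb Z^m$. In the latter case $z$ is a rational affine function of $n$, so the weight has the form $c'\chi^n$ with $c'>0$ and $\chi\in\Gamma^m$.

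Consider the finitely many affine forms that define these hyperplanes and half-spaces. Pick a point of the open positive orthant at which none of their linear parts vanishes, and independent rational points $g_1,\dots,g_m$ close to it. Multiply the $g_i$ by a large integer, so that they lie in all the lattices and the linear parts dominate the constant terms.

Each form now has a constant non-zero sign on the vectors $n=\sum k_ig_i$ with $k_i\ge1$. Thus a family with $q<m$ contributes no tree for these $n$, and a family with $q=m$ contributes either one tree for all of them or none. □

### 2.4 Patterns and Components

From here until the end of Section 4, $f\ne0$ is a word function with a minimal *MA* $(\iota,\mu,\tau)$ of dimension $d$.

The field $\mathbb F$ generated by the entries of the matrices $\mu(a)$ has some finite degree $D$ over a purely transcendental extension of $\mathbb Q$. With $\varphi$ denoting Euler's function, we fix
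$$N=2d\cdot\operatorname{lcm}\{m:\varphi(m)\le Dd^2\}.$$

**Lemma 2.4.** *If an eigenvalue $\lambda$ of some $\mu(v)$ satisfies $\lambda^g>0$ for some $g\in\mathbb N^+$, then $\lambda^N>0$.*

*Proof.* The number $(\lambda/|\lambda|)^2=\lambda/\bar\lambda$ is a root of unity of degree at most $d^2$ over $\mathbb F$. Its order $m$ therefore satisfies $\varphi(m)\le Dd^2$, and $2m$ divides $N$. □

The row and column spaces of the powers of a $d\times d$ matrix are constant from the $d$-th power on. Since $N>d$, for all $d\times d$ matrices $Y,Z,Y'$ and all $i,j\ge N$ we have
$$Y^iZY'^{\,j}=0\iff Y^NZY'^{\,N}=0.\tag{1}$$

**Definition 2.2 (Tame Matrix).** *A real $d\times d$ matrix $Y$ is tame if $Y^N$ is diagonalizable with non-negative eigenvalues. We then write $\Lambda(Y)$ for the set of positive eigenvalues of $Y^N$, and $P_\lambda(Y)$ for the corresponding spectral projections. Thus $Y^N=\sum_{\lambda\in\Lambda(Y)}\lambda P_\lambda(Y)$.*

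**Definition 2.3 (Pattern).** *Suppose that every $\mu(v)$ is tame. A pattern is an expression $\pi=u_0[v_1]u_1\cdots[v_m]u_m$ with $m\ge0$ and non-empty words $v_i$. An index of $\pi$ is a tuple $\chi=(\lambda_1,\dots,\lambda_m)$ with $\lambda_i\in\Lambda(\mu(v_i))$. Its component is*
$$E_\chi=\mu(u_0)P_{\lambda_1}(\mu(v_1))\mu(u_1)\cdots P_{\lambda_m}(\mu(v_m))\mu(u_m).$$

For $n\in(\mathbb N^+)^m$ let $\pi(n)=u_0v_1^{Nn_1}u_1\cdots v_m^{Nn_m}u_m$. Then
$$\mu(\pi(n))=\sum_\chi\chi^nE_\chi.\tag{2}$$
When patterns are concatenated, their indices are concatenated and their components are multiplied. The positive multiples of components therefore form a monoid $\mathcal M$, which contains every $\mu(w)$.

**Definition 2.4 (Operator Conditions, Width).** *The operator conditions are the following.*

- **(A)** *Every $\mu(v)$ is tame.*
- **(B)** *Every component satisfies $\iota E_\chi\tau\ge0$.*
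- **(C)** *If $\chi,\psi,\omega$ are indices of one pattern and are not all equal, then $E_\chi^NE_\psi E_\omega^N=0$.*

*Under (A), the width of $f$ is the supremum over all patterns of the number of indices with $\iota E_\chi\tau\ne0$.*

## 3 Sublinear WCFGs Constrain the Operators

In this section $f=f_G$ for a sublinear grammar $G$. I first obtain (A) and (B) by comparing the Pumping Lemma with (2).

**Theorem 3.1.** *Conditions (A) and (B) hold, and $\Lambda(\mu(v))\subset\Gamma$ for every $v$. If $G$ is $k$-ambiguous, then $f$ has width at most $k$.*

*Proof.* Let $v$ be non-empty. Choose $d$ words $u$ and $d$ words $u'$ for which the vectors $\iota\mu(u)$ and the vectors $\mu(u')\tau$ are bases. Apply Lemma 2.3 to each family $uv^nu'$, and let $g$ be a common multiple of the resulting steps $g_1$. We get a finite set $\Lambda_0\subset\Gamma$ and matrices $B_\lambda$ with
$$\mu(v)^{gl}=\sum_{\lambda\in\Lambda_0}\lambda^lB_\lambda\qquad(l\ge1).$$
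So the polynomial $z\prod_{\lambda\in\Lambda_0}(z-\lambda)$ annihilates $\mu(v)^g$. The non-zero eigenvalues of $\mu(v)$ are thus semisimple and have a power in $\Gamma$. By Lemma 2.4 and $N>d$, the matrix $\mu(v)$ is tame and $\Lambda(\mu(v))\subset\Gamma$.

The remaining claims are trivial for patterns without brackets. For any other pattern, apply Lemma 2.3 with $v_i^N$ in place of $v_i$. For all $n=\sum k_ig_i$ with $k_i\ge1$, equation (2) gives
$$\sum_\chi(\iota E_\chi\tau)\chi^n=\sum_{j=1}^Jc_j\chi_j^n.$$
The $g_i$ span $\mathbb R^m$, so distinct tuples give distinct exponentials in $(k_1,\dots,k_m)$. Comparing coefficients shows that $\iota E_\chi\tau$ is the sum of those $c_j$ with $\chi_j=\chi$. This sum is non-negative, and it is non-zero for at most $J$ indices. If $G$ is $k$-ambiguous, then $J\le k$. □

Condition (B) provides an invariant cone. Its extreme rays turn the number of surviving components into a question about eigenvalues, which Theorem 2.2 settles.

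**Theorem 3.2.** *Condition (C) holds.*

*Proof.* Let $K$ be the closed convex cone generated by $\iota\mathcal M$. By minimality it spans $\mathbb R^d$. By (B), each $z\in K$ has $z\mu(w)\tau\ge0$ for all $w$, so minimality also gives $K\cap-K=\{0\}$.

Write $T\ge0$ if $KT\subset K$. This defines a partial order on matrices that is compatible with sums and with multiplication by matrices $\ge0$. Every member of $\mathcal M$ is $\ge0$.

Fix a pattern $\pi$. We may assume that it has a bracket, since otherwise it has only one index. Put
$$x=\pi(1,\dots,1),\qquad X=\mu(x),\qquad e=\sum_{\lambda\in\Lambda(X)}P_\lambda(X).$$
Let $F_\xi$ denote the components of $\pi^N$, the concatenation of $N$ copies of $\pi$. By (2), $X^N$ is a combination of all the $F_\xi$ with positive coefficients. It is also a positive combination of the $P_\lambda(X)$. Hence there is a $c>0$ with
$$0\le X^N\le ce\qquad\text{and}\qquad 0\le F_\xi\le ce\quad\text{for all }\xi.\tag{3}$$

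I claim that at most $d$ indices $\xi$ have $eF_\xi e\ne0$.

Let $W=\mathbb R^de$. The cone $K\cap W=Ke$ is closed, contains no line and spans $W$. So $W$ has a basis $z_1,\dots,z_s$, with $s\le d$, of vectors on extreme rays of this cone. By (3), both $z_iF_\xi e$ and $cz_i-z_iF_\xi e$ lie in $K\cap W$. Extremality gives
$$z_iF_\xi e=a_{i,\xi}z_i\qquad\text{with }a_{i,\xi}\ge0.$$
In the same way $z_iX^N=\nu_iz_i$, and $\nu_i\in\Lambda(X)\subset\Gamma$ because $X^N$ is invertible on $W$.

Now give all the brackets of $\pi^N$ independent exponents $n$. Since $X^N=eX^N$, the vector $z_i$ is an eigenvector for the matrix of the word $\pi^N(n)\,x^N$. Its eigenvalue is $\nu_i\sigma_i(n)$, where
$$\sigma_i(n)=\sum_\xi a_{i,\xi}\,\xi^n.$$

Suppose that $a_{i,\xi}$ and $a_{i,\xi'}$ are positive for two indices $\xi\ne\xi'$. Then this eigenvalue is positive, and Theorem 3.1 gives $\sigma_i(n)\in\Gamma$ for all $n$. The numbers $y_\zeta=\zeta^n/\sigma_i(n)\in\Gamma$ solve
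$$\sum_{\zeta:\ a_{i,\zeta}>0}a_{i,\zeta}\,y_\zeta=1.$$
No subsum vanishes, because all terms are positive. The ratio $y_\xi/y_{\xi'}$ takes infinitely many values as $n$ varies, which contradicts Theorem 2.2. So for each $i$ at most one $a_{i,\xi}$ is non-zero, and the claim follows.

Finally, suppose that $E_\chi^NE_\psi E_\omega^N\ne0$ for indices of $\pi$ that are not all equal. The matrices $F=E_\chi^iE_\psi E_\omega^j$ with $i+j=N-1$ are components of $\pi^N$ with $N$ distinct indices. The matrices $E_\chi^N$ and $E_\omega^N$ are components of $\pi^N$ as well. By (1) and (3), each such $F$ satisfies
$$0\ne E_\chi^NFE_\omega^N\le c^2\,eFe,$$
so $eFe\ne0$. As $N>d$, this contradicts the claim. □

## 4 OOMs with a Sublinear WCFG Are HMMs

Until Theorem 4.5, I assume only (A), (B) and (C). The plan is to cut a long product of operators into pieces of smaller rank and use induction on the rank. Condition (B) keeps the weights non-negative, and (C) keeps the number of paths bounded. The pieces need not be matrices of words, so the conditions must first be extended to all of $\mathcal M$.

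**Definition 4.1 (Admissible Family).** *A finite family $(Y_i)_{i\in I}$ is admissible if its members are positive multiples of components of a single pattern, with distinct $i$ belonging to distinct indices.*

A single member of $\mathcal M$ is an admissible family. If $(Y_i)_{i\in I}$ and $(Z_j)_{j\in J}$ are admissible, then so is $(Y_iZ_j)_{(i,j)\in I\times J}$. By (C), an admissible family satisfies
$$Y_i^NY_jY_l^N=0\qquad\text{unless }i=j=l.\tag{4}$$

**Lemma 4.1.** *Every $Y\in\mathcal M$ is tame, and the family $(P_\nu(Y))_{\nu\in\Lambda(Y)}$ is admissible.*

*Proof.* We may assume that $Y=E_\chi$ for a pattern $\pi$. Put $x=\pi(1,\dots,1)$. If $x$ is empty, then $Y$ is the identity and there is nothing to prove. Otherwise let $X=\mu(x)$, and let $t>0$ be the coefficient of $E_\chi$ in the expansion (2) of $X$.

Expand $X^m$ into components of $\pi^m$. If $Z$ is a component whose index is not $(\chi,\dots,\chi)$, then (C) gives $Y^{mN}ZY^{mN}=0$. By (1) also $Y^NZY^N=0$. Hence $Y^NX^mY^N=t^mY^{m+2N}$. Taking $m=Nl$ yields
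$$(Y^N)^{l+2}=\sum_{\lambda\in\Lambda(X)}(\lambda/t^N)^l\;Y^NP_\lambda(X)Y^N\qquad(l\ge1).$$
So the polynomial $z^3\prod_\lambda(z-\lambda/t^N)$ annihilates $Y^N$. A zero eigenvalue of $Y^N$ is semisimple because $N>d$. Thus $Y$ is tame.

Comparing with $(Y^N)^{l+2}=\sum_\nu\nu^{l+2}P_\nu(Y)$ gives
$$\nu^2P_\nu(Y)=Y^NP_{\nu t^N}(X)Y^N.$$
The matrices on the right are components of $\pi^N[x]\pi^N$ with distinct indices. □

The next lemma adapts two classical tools for torsion matrix semigroups: Burnside's trace argument and induction on rank (McNaughton and Zalcstein, 1975).

**Lemma 4.2.** *Let $B$ be a finite alphabet, let $r\ge1$, and let $\rho:B^*\to\mathcal M$ be a morphism that sends letters to matrices of rank at most $r$. There is an $L\ge1$ such that every $x\in B^L$ has one of the following properties.*

1. *It shortens: $\rho(x)=c\rho(x')$ for some $c>0$ and some shorter word $x'$.*
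2. *It splits: $\rho(x)$ is the sum of an admissible family of matrices of rank less than $r$.*

*Proof.* Both properties survive when letters are appended. If no $L$ exists, König's lemma gives an infinite word none of whose non-empty prefixes shortens or splits. All these prefixes have rank exactly $r$, since a word of smaller rank splits trivially.

Some letter $b$ occurs infinitely often. Let $x_0,x_1,\dots$ be the prefixes that end in $b$. All the $\rho(x_j)$ have the same row space $W$ as $\rho(b)$, and $\dim W=r$.

For $i<j$ write $x_j=x_iy_{ij}$ and $Y_{ij}=\rho(y_{ij})$. This matrix maps $W$ onto $W$, and its row space is $W$. It is tame by Lemma 4.1, so $\sum_\nu P_\nu(Y_{ij})$ is a projection onto $W$, and
$$\rho(x_j)=\sum_{\nu\in\Lambda(Y_{ij})}\rho(x_j)P_\nu(Y_{ij}).$$
The summands form an admissible family. If there were two or more, all would have rank less than $r$, and $x_j$ would split. Hence $Y_{ij}^N$ acts on $W$ as a positive scalar.

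Let $g_{ij}$ be the restriction of $Y_{ij}$ to $W$, scaled by a positive number to have determinant $\pm1$. Then $g_{ij}^N=I$ and $g_{ij}g_{jl}=g_{il}$. The traces of the $g_{ij}$ lie in a finite set. By Ramsey's theorem we may pass to a subsequence on which they all equal one number $\kappa$.

Put $h_j=g_{0j}$, so that $g_{ij}=h_i^{-1}h_j$ for $1\le i<j$. A real matrix of finite order has the same trace as its inverse. The infinite matrix $\big(\operatorname{tr}(h_i^{-1}h_j)\big)_{i,j\ge1}$ therefore has $r$ on the diagonal and $\kappa$ everywhere else. Its rank is at most $r^2$, which forces $\kappa=r$.

An $r\times r$ matrix of finite order and trace $r$ is the identity. So $\rho(x_2)$ is a positive multiple of $\rho(x_1)$, and $x_2$ shortens. This is a contradiction. □

**Theorem 4.3.** *Under (A), (B) and (C), $f$ is computed by a finitely ambiguous non-negative MA.*

*Proof.* I prove the following by induction on $r$. For every finite alphabet $B$, every morphism $\rho:B^*\to\mathcal M$ with letters of rank at most $r$, and every $T\in\mathcal M$, the function $z\mapsto\iota\rho(z)T\tau$ has such an automaton. The theorem is the case $\rho=\mu$, $T=I$.

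For $r=0$ the function vanishes on non-empty words, and its value $\iota T\tau$ on the empty word is non-negative by (B).

Let $r\ge1$ and take $L$ from Lemma 4.2. For each $x\in B^L$ fix either a shortening or a splitting $\rho(x)=\sum_iY_{x,i}$. In the second case call $x$ a *block*.

(i) Read the input $z$ into a buffer. When the buffer reaches length $L$, apply the chosen alternative. For a shortening, replace its content by $x'$ and record the factor $c$. For a splitting, output the block and empty the buffer.

This is a deterministic finite-state process. Let $c(z)$ be the product of the recorded factors, $x_1,\dots,x_s$ the blocks, and $y$ the final buffer. Then $\rho(z)=c(z)\rho(x_1)\cdots\rho(x_s)\rho(y)$, so
$$\iota\rho(z)T\tau=c(z)\,f_y(x_1\cdots x_s),\quad\text{where}\quad f_y(x_1\cdots x_s)=\iota\rho(x_1)\cdots\rho(x_s)\rho(y)T\tau.$$

It suffices to find, for each $y$, a finitely ambiguous non-negative automaton for $f_y$ over the alphabet of blocks. Indeed, we can run it on the output of the process, multiply by the recorded factors, accept only when the buffer is $y$, and take the disjoint union over $y$.

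(ii) Let $B'$ be the alphabet of pairs $(x,i)$, with $\rho'(x,i)=Y_{x,i}$. By induction, the function $z'\mapsto\iota\rho'(z')\rho(y)T\tau$ has a finitely ambiguous non-negative automaton $\mathcal A'$. We may assume that its states remember the last letter read, and that it is trim.

Replace each label $(x,i)$ by $x$. No two transitions are identified, and the resulting automaton $\mathcal A$ computes $f_y$.

(iii) Suppose that $\mathcal A$ is not finitely ambiguous. By Theorem 2.1, some word $x_1\cdots x_s$ labels paths $p\to p$, $p\to q$ and $q\to q$ with $p\ne q$. Let $z_1,z_2,z_3$ be the labels of these paths in $\mathcal A'$. They are not all equal, by Theorem 2.1 applied to $\mathcal A'$.

They index three members of the admissible family $(Y_{x_1,i_1}\cdots Y_{x_s,i_s})$. By (4), $\rho'(z_1^Nz_2z_3^N)=0$. However, $z_1^Nz_2z_3^N$ labels a path in the trim non-negative automaton $\mathcal A'$, so it is a factor of a word of positive value. This is a contradiction. □

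It remains to make the number of paths optimal. The lexicographic separation of paths used below is a standard device (Sakarovitch and de Souza, 2010).

**Lemma 4.4.** *The automaton of Theorem 4.3 can be replaced by a non-negative one whose ambiguity is at most the width of $f$.*

*Proof.* Let the automaton be trim and $k_0$-ambiguous. On any word, at most $k_0$ paths lead from the initial states to a given state. A deterministic automaton can keep these counts, so the words with exactly $j$ accepting paths form a regular language.

For $1\le j\le k_0$, run $j$ copies of the automaton in parallel. Check with finite memory that the word has exactly $j$ accepting paths, and that the chosen paths are in strictly increasing lexicographic order. The disjoint union $\mathcal U$ of these automata is unambiguous and accepts the support of $f$. The accepting path of $w$ carries positive weights $\mathrm{wt}_1,\dots,\mathrm{wt}_j$, one from each copy, whose sum is $f(w)$.

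The *type* of an accepting path consists of its first state, its last state, and its transitions between different strongly connected components. There are finitely many types. The paths of a type $t$ are the accepting paths of a subautomaton $\mathcal U_t$, which is a chain of strongly connected components.

For a fixed type, call copies $i$ and $i'$ equivalent if their weights agree on every cycle of $\mathcal U_t$. In that case $\mathrm{wt}_i/\mathrm{wt}_{i'}$ is constant on the paths of this type. The reason is that two paths with the same ends inside a component can be closed to cycles by the same return path.

The total weight of an equivalence class is therefore computed by a single weighted copy of $\mathcal U_t$. Taking one copy for each type and class gives a non-negative automaton for $f$. Its ambiguity is the largest number of classes in a type.

Now fix a type. Choose cycles that separate every pair of its classes, and a path of this type that visits their base points. The labels define a pattern $\pi$ with $f(\pi(n))=\sum_ic_i\chi_i^n$. Here $c_i>0$, and $\chi_i$ lists the $N$-th powers of the weights that copy $i$ gives to the cycles. Inequivalent copies have different $\chi_i$. By (2) and linear independence, the number of classes is at most the width. □

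**Theorem 4.5 (Main Theorem).** *For a word function $f\ne0$ computed by a real MA, the following are equivalent.*

1. *$f$ is generated by a sublinear WCFG.*
2. *A minimal MA of $f$ satisfies (A), (B) and (C).*
3. *$f$ is computed by a finitely ambiguous non-negative MA.*

*In this case the least ambiguity of a WCFG for $f$, the least ambiguity of a non-negative MA for $f$, and the width of $f$ are equal.*

*Proof.* Theorems 3.1 and 3.2 give (1)⇒(2), Theorem 4.3 gives (2)⇒(3), and the right-linear grammar gives (3)⇒(1).

The least ambiguity of a grammar is at most that of a non-negative automaton. The latter is at most the width by Lemma 4.4. The width is at most the ambiguity of any grammar by Theorem 3.1. □

**Corollary 4.6.** *For every $k\ge1$,*
$$\mathsf{OOM}\cap\mathsf{WCFG}_k=\mathsf{PFA}_k,\qquad\text{and}\qquad \mathsf{OOM}\cap\mathsf{WCFG}_{sub}=\bigcup_k\mathsf{PFA}_k.$$

**Corollary 4.7.** *If a sublinear grammar generates a non-regular language, then no choice of positive weights makes it an OOM.*

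*Proof.* The support of a non-negative *MA* is regular. □

Djolonga's theorem on the words $b^ia^i$ is a case of Corollary 4.7. His theorem on the clock follows from Theorem 4.5, because an irrational rotation violates (A).

**Corollary 4.8.** *Given an OOM with real algebraic parameters, it is decidable whether it has a sublinear WCFG. If it does, a WCFG of least ambiguity can be computed.*

*Proof.* Minimize the *MA*, compute $N$, and run two searches in parallel. The first enumerates words and patterns and looks for a violation of (A), (B) or (C), in exact algebraic arithmetic.

The second enumerates finitely ambiguous automata, which can be recognized by Theorem 2.1. For each, it asks whether some positive weights make it equivalent to the input. This is a finite system of polynomial conditions, so it is decidable by Tarski's theorem, and an algebraic solution can be found if a real one exists.

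By Theorem 4.5 exactly one search succeeds. If it is the second, apply the construction of Lemma 4.4. It is effective, since equivalence of copies can be tested on simple cycles. □

## 5 OOMs with a Linearly Ambiguous WCFG Need Not Be HMMs

The example is a probability clock with an imaginary angle and a second letter that turns it backwards. The familiar two-letter example of an *OOM* outside $\mathsf{PFA}$ has a non-regular support (Denis and Esposito, 2008). This one is positive on every word.

**Definition 5.1 (Hyperbolic Clock).** *For $w\in\{a,b\}^*$ let $j(w)$ be the number of $a$'s minus the number of $b$'s. Put*
$$h(w)=2^{j(w)}+2^{-j(w)}-1,\qquad p(w)=\tfrac37\,5^{-|w|}\,h(w).$$

Clearly $h\ge1$, and $\sum_wp(w)=\frac37\left(2+2-\frac53\right)=1$. The function $p$ is computed by
$$\iota=\tfrac37(1,1,-1),\quad \mu(a)=\tfrac15\operatorname{diag}(2,\tfrac12,1),\quad \mu(b)=\tfrac15\operatorname{diag}(\tfrac12,2,1),\quad \tau=(1,1,1)^T.$$
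Hence $p\in\mathsf{OOM}$.

**Theorem 5.1.** *The function $p$ is generated by a WCFG with $\mathrm{amb}_G(n)=n+1$, but it is not computed by any non-negative MA.*

*Proof.* The factors $\frac37$ and $5^{-|w|}$ can be absorbed into the weights of either model, so it suffices to treat $h$. Consider the following rules, in which unmarked weights are $1$:
$$\begin{aligned}
&S\to Z\mid ZU\mid ZV\mid Z\bar U\mid Z\bar V, && Z\to\varepsilon\mid aDbZ\mid b\bar DaZ,\\
&D\to\varepsilon\mid aDbD, && U\xrightarrow{1/2}aD,\quad U\xrightarrow{1/2}aDU,\\
&V\xrightarrow{2}aDV,\quad V\to aDR, && R\to\varepsilon\mid aDR.
\end{aligned}$$
The rules for $\bar D,\bar U,\bar V,\bar R$ are barred copies with $a$ and $b$ exchanged.

The symbol $Z$ generates each word with $j=0$ exactly once. The symbol $D$ does the same for those among them whose prefixes all have $j\ge0$. So a word with $j=0$ has one tree, of weight $1$.

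A word with $j>0$ has a unique factorization $z\,ad_1\cdots ad_j$ with $z$ derived from $Z$ and each $d_i$ derived from $D$. It is found by cutting at the last visits to the levels $0,\dots,j-1$. The word has one tree through $U$, of weight $2^{-j}$, and $j$ trees through $V$, of weights $1,2,\dots,2^{j-1}$. These add up to $h(w)$. The case $j<0$ is symmetric. Thus $w$ has $|j(w)|+1$ trees.

For the second claim I use the polyhedral cone method of Heller (1965). Suppose that a non-negative *MA* computes $h$. Let $H$ be the cone generated by the word functions computed from its individual states. Let $\mathcal V$ be the span of the three functions $2^{j}$, $2^{-j}$ and $1$. Then $H\cap\mathcal V$ is a polyhedral cone of non-negative functions, and it contains $h$.

The shifts $g\mapsto g(a\,\cdot)$ and $g\mapsto g(b\,\cdot)$ preserve both $H$ and $\mathcal V$, and they are mutually inverse on $\mathcal V$. So the first shift permutes the finitely many extreme rays of $H\cap\mathcal V$, and its $l$-th power fixes all of them for some $l\ge1$.

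This power has the distinct eigenvalues $2^l$, $2^{-l}$ and $1$. Every extreme ray therefore consists of the non-negative multiples of one of $2^j$, $2^{-j}$ and $1$. It follows that $h$ is a non-negative combination of these three independent functions. But its last coefficient is $-1$, a contradiction. □

**Corollary 5.2.** $\mathsf{OOM}\cap\mathsf{WCFG}_{O(n)}\not\subset\mathsf{PFA}$.

## 6 Conclusion and Future Work

I have determined the overlap of *OOM*s and *WCFG*s at every bounded level of ambiguity and throughout the sublinear range, and shown that the description fails at linear ambiguity.

| Ambiguity of the grammar | *OOM*s that are generated |
|---|---|
| at most $k$ | exactly the $k$-ambiguous *HMM*s |
| sublinear | exactly the finitely ambiguous *HMM*s |
| linear | include one that is not an *HMM* |

In particular, *OOM*s obey a gap that context free languages do not. An *OOM* either has a grammar of bounded ambiguity, or every grammar for it has ambiguity $\Omega(n)$.

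Several questions remain. The first is to describe the *OOM*s that have grammars of linear or polynomial ambiguity. The hyperbolic clock violates (B), so a different criterion is needed. The second is the complexity of the problem in Corollary 4.8, for which the two searches give no bound. Finally, Theorem 4.5 replaces a sublinear grammar for an *OOM* by one of bounded ambiguity, and I do not know whether the original grammar must itself have bounded ambiguity.
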